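# Exact Conditions for Consistent Dirichlet Process Estimation of Kullback-Leibler Information on the Integers, with an Extension to Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lack of fit of a model for count data can be measured through the posterior distribution of a Kullback-Leibler information. Viele (2007) proved that this posterior is consistent in probability for a single Dirichlet Process prior under five summability assumptions, and left mixtures of Dirichlet Processes open. For a single Dirichlet Process and a fixed reference distribution, we find necessary and sufficient conditions. When the true information is finite, almost sure consistency holds exactly when the true distribution has finite entropy and the base measure satisfies a logarithmic moment condition. For consistency in probability, finite entropy is replaced by a strictly weaker, explicit tail condition. We then prove almost sure consistency for mixtures of Dirichlet Processes under regularity conditions on the mixing distributions, and show that an irregular mixing distribution can destroy consistency. In particular, the procedure Viele used to assess the Poisson family is almost surely consistent at every distribution on the nonnegative integers.

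**Keywords:** Goodness of Fit, Kullback-Leibler Information, Consistency, Mixture of Dirichlet Processes

## 1 Introduction

A parametric model is seldom exactly right, so it is often more useful to measure its error than to test whether the error is zero. For a family $D_\Theta=\{D_\theta\}$ and a distribution $P$, one such measure is

$$\kappa(P)=\inf_\theta KL(P,D_\theta),$$

where $KL$ is the Kullback-Leibler (KL) information. Viele (2007) proposed giving $P$ a nonparametric prior and reporting the induced posterior of $\kappa$. Ordinary posterior consistency does not justify this proposal. On an infinite sample space, KL information is unbounded on every total variation neighborhood of the true distribution $P_0$.

Viele's main theorem concerns distributions $P_0=(p_i)$, $D=(d_i)$ and $Q=(q_i)$ on the nonnegative integers, and a Dirichlet Process prior with base measure $\gamma Q$. It assumes that for some $\eta$, with $b_i=\max(p_i^\eta,q_i^\eta)$, the sums

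$$\sum p_i^{1-2\eta},\quad \sum q_i^{1-2\eta},\quad \sum b_i,\quad \sum b_i\ln\frac{p_i}{d_i},\quad \sum b_i\ln\Big(1+\frac{b_i}{p_i}\Big)\tag{1}$$

are finite. The conclusion is that the posterior of $KL(P,D)$ concentrates at $KL(P_0,D)$ in probability. The data analyses in that paper use a mixture of Dirichlet Processes with random $\theta$ and unbounded random $\gamma$. The theorem does not cover this prior, and the paper's discussion names the extension to mixtures as the key missing result.

The closest other results that we know concern entropy. Antos and Kontoyiannis (2001) proved strong consistency of the empirical entropy. With the strong law, this gives strong consistency of the empirical KL information when $P_0$ has finite entropy. Silva (2017) treats other histogram estimates. Boucheron and Gassiat (2009) obtain Bernstein-von Mises theorems for entropies, using priors on finite simplices of growing dimension. Archer, Park and Pillow (2014) and Hashino and Tsukuda (2026) study point estimates of entropy built from Dirichlet and Pitman-Yor Processes.

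For mixtures of Dirichlet Processes, even weak consistency is delicate. Freedman and Diaconis (1983) showed that it can fail on the integers, and that it holds when the total mass is bounded. For continuous data, Linero (2026) shows that a heavy-tailed prior on $\gamma$ already causes inconsistency. Neither paper addresses KL information.

We obtain three kinds of results.

1. For a single Dirichlet Process, we replace (1) by necessary and sufficient conditions, both for consistency in probability and for almost sure consistency. The two conditions differ, and the first allows some $P_0$ of infinite entropy.
2. For the same prior, replacing $d_i$ by $\max(d_i,1/n)$ gives almost sure consistency for all $P_0$, $D$, $Q$ and $\gamma$.
3. We prove almost sure consistency for mixtures, under a tail condition on the prior for $\gamma$ and conditions on the parametric model and its prior. For regular one-parameter exponential families whose members have a finite moment of positive order, with a smooth positive log-concave prior, no assumption on $P_0$ is needed. A counterexample shows that the prior on $\theta$ cannot be arbitrary.

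Section 2 fixes the setting. Section 3 treats a single Dirichlet Process and Section 4 treats mixtures. Section 5 is a discussion, and the longer proofs are in the Appendix.

## 2 Method

### 2.1 Null and Alternative Families

All distributions for the data are on $\{0,1,2,\ldots\}$, and the alternative family contains all of them. We observe independent $X_1,X_2,\ldots\sim P_0$. Among the first $n$ observations, $n_i$ equal $i$ and there are $J_n$ distinct values. Their empirical distribution is $\hat P_n=(\hat p_i)$. Since $J_n\le k+1+n\hat P_n\{i>k\}$ for every $k$, we have $J_n/n\to0$ almost surely.

The null family is indexed measurably by a Borel subset of a Euclidean space, so that $\kappa$ is universally measurable. We write $\kappa_0=\kappa(P_0)$. For a fixed reference distribution $D$ we write

$$K_0=KL(P_0,D),\qquad \ell_i=\ln(1/d_i)\in[0,\infty].$$

### 2.2 Distance Measures

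For a distribution $R=(r_i)$, let $Rf=\sum r_if_i$, $H(R)=-\sum r_i\ln r_i$ and $KL(R,D)=\sum r_i\ln(r_i/d_i)$, with $0\cdot\infty=0$. Then $R\ell=KL(R,D)+H(R)$. Convergence of distributions is in the norm $\|R-R'\|=\sup_A|R(A)-R'(A)|$, which is equivalent to convergence of each coordinate. The entropy $H$ is lower semicontinuous, and $KL$ is jointly lower semicontinuous.

Let $h(\alpha)=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$. If $P=\alpha R+(1-\alpha)R'$, then superadditivity and convexity of $x\ln x$ give

$$KL(P,D)\ge\alpha KL(R,D)-h(\alpha),\qquad 0\le H(P)-\alpha H(R)-(1-\alpha)H(R')\le h(\alpha),\tag{2}$$

the second statement being for finite entropies.

If $c_s=\sum d_i^s<\infty$ for some $s\in(0,1)$, and $D^{(s)}=(d_i^s/c_s)$, then

$$KL(R,D)=KL(R,D^{(s)})-\ln c_s+(1-s)R\ell.\tag{3}$$

For such $D$, finiteness of $K_0$ implies finiteness of $P_0\ell$ and $H(P_0)$. By Hölder's inequality, such an $s$ exists whenever $D$ has a finite moment of some positive order.

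### 2.3 Consistency of the Posterior Distribution

Let $\pi_n$ and $E_n$ denote posterior probability and expectation given $X_1,\ldots,X_n$. The posterior of a quantity is *consistent* for $a\in[0,\infty]$ if the posterior probability of each neighborhood of $a$ tends to one in probability. It is *strongly consistent* if this happens almost surely. Unless stated otherwise, $a$ is the value of the quantity at $P_0$. For a fixed data sequence, $o_p(1)$ denotes a term that tends to zero in posterior probability.

## 3 A Single Dirichlet Process

### 3.1 Method

Let the prior be $\mathrm{Dir}(\gamma Q)$. The posterior is $\mathrm{Dir}(\gamma Q+n\hat P_n)$ (Ferguson 1973), and we allow $\gamma=0$ in this formula. By the gamma representation of the Dirichlet distribution, a posterior draw can be written

$$P=VP'+(1-V)B,\qquad B=\frac{\sum_{j\le n}\xi_j\delta_{X_j}}{\sum_{j\le n}\xi_j}.\tag{4}$$

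Here $V\sim\mathrm{Beta}(\gamma,n)$, $P'\sim\mathrm{Dir}(\gamma Q)$ and the standard exponential variables $\xi_j$ are independent. When $\gamma=0$, we set $V=0$ and omit $P'$. The distribution $B$ is the Bayesian bootstrap of Rubin (1981).

### 3.2 Theoretical Results

We first pass from fixed reference distributions to the infimum $\kappa$. The following lemma plays the role of Lemma 3.1 of Viele (2007), but does not require the infimum to be attained.

**Lemma 3.1** *For any prior, suppose that*

*(a) the posterior of $\|P-P_0\|$ is strongly consistent;*

*(b) the posterior of $KL(P,D_\theta)$ is consistent, or strongly consistent, for each $\theta$ with $KL(P_0,D_\theta)<\infty$;*

*(c) $\kappa$ is lower semicontinuous at $P_0$.*

*Then the posterior of $\kappa$ is consistent, or strongly consistent, respectively. If $\kappa_0<\infty$ and $E_n|KL(P,D_\theta)-KL(P_0,D_\theta)|\to0$ almost surely for each $\theta$ in (b), then $E_n|\kappa-\kappa_0|\to0$ almost surely.*

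Proof: If $c<\kappa_0$, then $\kappa>c$ on a neighborhood of $P_0$, so $\pi_n(\kappa>c)\to1$ almost surely. This settles the case $\kappa_0=\infty$. Otherwise it gives $E_n(\kappa_0-\kappa)^+\to0$. Choose $\theta$ with $KL(P_0,D_\theta)<\kappa_0+\epsilon$. The remaining claims follow from

$$(\kappa(P)-\kappa_0)^+\le\epsilon+|KL(P,D_\theta)-KL(P_0,D_\theta)|.\qquad\square$$

Condition (a) always holds for a single Dirichlet Process, since each coordinate has posterior mean tending to $p_i$ and posterior variance at most $1/n$. Condition (c) is checked for exponential families in Lemma A.8. We now characterize (b). The condition on the prior is

$$\gamma\sum_i q_i\ln\Big(1+\ln\frac1{d_i}\Big)<\infty,\tag{L}$$

and the condition on the truth involves

$$\tau_n=\sum_i p_i\min\Big\{n,\ \ln^+\frac1{np_i}\Big\}.$$

Note that $\tau_n$ depends only on $P_0$, and tends to zero if $H(P_0)<\infty$.

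**Theorem 3.2** *Let the prior be $\mathrm{Dir}(\gamma Q)$ with $\gamma\ge0$. If $K_0=\infty$, the posterior of $KL(P,D)$ is strongly consistent. If $K_0<\infty$, then*

*(i) it is consistent if and only if (L) holds and $\tau_n\to0$;*

*(ii) it is strongly consistent if and only if (L) holds and $H(P_0)<\infty$.*

*Still assuming $K_0<\infty$, the following also hold. If (L) fails, then $\pi_n(KL(P,D)=\infty)=1$ for all $n$. If $\tau_n\to\infty$, the posterior concentrates at $\infty$ in probability. If $H(P_0)=\infty$, then almost surely it concentrates at $\infty$ along a subsequence depending on the data.*

Proof: See the Appendix.

The behavior of the empirical estimate is determined by the statistic

$$W_n=\frac1n\sum_{j\le n}(\ell_{X_j}-\ln n)^+,$$

to which only observations of reference probability below $1/n$ contribute.

**Theorem 3.3** *If $K_0<\infty$, then almost surely*

$$KL(\hat P_n,D)=K_0+W_n+o(1).$$

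*Moreover, $KL(\hat P_n,D)\to K_0$ in probability if and only if $\tau_n\to0$, and almost surely if and only if $H(P_0)<\infty$.*

Proof: See the Appendix.

As noted above, the sufficiency of finite entropy in Theorem 3.3 already follows from Antos and Kontoyiannis (2001). The expansion suggests removing $W_n$. For $R$ of finite entropy, define

$$KL_n(R,D)=\sum_i r_i\ln\frac{r_i}{\max(d_i,1/n)}=R\min(\ell,\ln n)-H(R).$$

Then

$$KL(R,D)=KL_n(R,D)+R(\ell-\ln n)^+.\tag{5}$$

Draws from a Dirichlet Process have finite entropy (Lemma A.1), so $KL_n$ is defined for them. The modification is similar in spirit to the use of cells of prescribed minimal reference probability by Barron, Györfi and van der Meulen (1992).

**Theorem 3.4** *For all $P_0$, $D$, $Q$ and $\gamma\ge0$, the posterior of $KL_n(P,D)$ under the prior $\mathrm{Dir}(\gamma Q)$ is strongly consistent for $K_0\in[0,\infty]$. Also $KL_n(\hat P_n,D)\to K_0$ almost surely.*

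Proof: See the Appendix.

### 3.3 Examples

#### 3.3.1 Poisson Reference and Base Measure

If $D$ and $Q$ are Poisson, then (L) holds, and by (3) a finite $K_0$ forces finite entropy. The posterior of $KL(P,D)$ is therefore strongly consistent at every $P_0$. In contrast, the last sum in (1) is infinite as soon as one $p_i$ vanishes.

#### 3.3.2 A Correct Model Reported as Arbitrarily Bad

Let $P_0=D=Q$ with $p_i=c/\{(i+2)\ln^2(i+2)\}$. Then $K_0=0$ and (L) holds. For large $n$,

$$\tau_n\ge\frac c2\sum_{n^2\le k\le e^n}\frac1{k\ln k}\to\infty.$$

The posterior of $KL(P,D)$ thus escapes to infinity, although both the reference distribution and the prior mean equal the truth.

#### 3.3.3 Consistency without Strong Consistency

Let $a_1=1$ and $a_{k+1}=\exp(e^{a_k})$. Divide the integers into blocks. Block $k$ has $\lceil e^{a_k}\rceil$ equally likely points and total probability $m_k=c/(ka_k)$. On this block $\ln(1/p_i)$ has a common value $z_k\sim a_k$, so $H(P_0)=\sum m_kz_k=\infty$.

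Let $k=k(n)$ be the first index with $z_k>\ln n$. For large $n$ we have $z_{k+1}>e^{z_k}>n$, and hence

$$\tau_n\le m_kz_k+n\sum_{j>k}m_j\le m_kz_k+2m_{k+1}z_{k+1}=O(1/k)\to0.$$

With $D=Q=P_0$, condition (L) holds. The posterior is consistent, yet almost surely it escapes to infinity along a subsequence.

## 4 Extensions to Mixtures of Dirichlet Processes

### 4.1 Method

Now suppose that every $D_\theta$, and the reference distribution $D$, gives positive mass to every nonnegative integer. Let $F$ and $G$ be probability distributions on $\Theta$ and $(0,\infty)$, and take the prior

$$(\theta,\gamma)\sim F\times G,\qquad P\mid\theta,\gamma\sim\mathrm{Dir}(\gamma D_\theta).\tag{6}$$

We assume the following about $G$.

**(G)** There are $b>0$ and $\gamma_1>0$ such that, on $(\gamma_1,\infty)$, $G$ has a density $g$ for which $\gamma^{1+b}g(\gamma)$ is nonincreasing.

The density may vanish, so every $G$ with bounded support is allowed. Gamma, lognormal, Pareto and half-Cauchy distributions also satisfy (G).

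The conditions on $F$ involve only the parametric model. For a sequence $y=(y_1,\ldots,y_t)$ with $t\ge1$, let $\hat P_y$ be its empirical distribution, and let

$$M_y=\int D_\theta\,F(d\theta\mid y),\qquad F(d\theta\mid y)\propto\prod_{j\le t}d_{\theta,y_j}\,F(d\theta),$$

be the parametric predictive distribution.

**(F1)** There is a constant $C$ with $M_y\ell\le C(1+\hat P_y\ell)$ for all $y$.

**(F2)** Along any sequence of samples $y$ with $t\to\infty$, $\hat P_y\to P_0$, $M_y\to P_0$ and $\hat P_y\ell\to P_0\ell$, we have $\limsup M_y\ell\le P_0\ell$.

These say that the predictive distribution does not have a much heavier tail than the sample. Both hold if $\ell$ is uniformly integrable under the family $D_\Theta$.

### 4.2 Theoretical Results

**Theorem 4.1** *Take the prior (6) and assume (G). If $K_0=\infty$, the posterior of $KL(P,D)$ is strongly consistent. If $K_0<\infty$, $H(P_0)<\infty$, and (F1) and (F2) hold, then*

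$$E_n|KL(P,D)-K_0|\to0\quad\text{almost surely.}$$

Proof: See the Appendix.

The proof does not need the posterior of $(\theta,\gamma)$ to converge, which was the route suggested by Viele (2007). It conditions instead on the set of observations drawn afresh from $D_\theta$ in the Pólya urn scheme.

For exponential families the conditions can be verified in general. Let

$$d_{\theta,i}=c_i\exp\{\theta'T_i-A(\theta)\},\qquad c_i>0,\quad T_i\in\mathbb R^r,\tag{7}$$

where $\Theta=\{\theta:A(\theta)<\infty\}$ is nonempty and open. We make two assumptions.

**(E1)** For each $\theta$ there is $s\in(0,1)$ with $\sum_i d_{\theta,i}^s<\infty$.

**(E2)** $F$ has a positive, continuously differentiable density $w$ on $\Theta$, and $\sup_\theta(\theta-\theta_0)'\nabla\ln w(\theta)<\infty$ for each $\theta_0\in\Theta$.

A positive, continuously differentiable log-concave density satisfies (E2), because it is bounded and $(\theta-\theta_0)'\nabla\ln w(\theta)\le\ln w(\theta)-\ln w(\theta_0)$. This includes normal priors restricted to $\Theta$ and the proper conjugate priors of Diaconis and Ylvisaker (1979) with positive prior sample size.

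**Theorem 4.2** *Take the family (7) and the prior (6), and assume (G), (E1) and (E2).*

*(i) For every $P_0$ with $\kappa_0<\infty$, we have $E_n|\kappa-\kappa_0|\to0$ almost surely.*

*(ii) If $\kappa_0=\infty$, the posterior of $\kappa$ is strongly consistent provided that $P_0|T|<\infty$ or that $\{T_i:p_i>0\}$ is contained in no affine hyperplane.*

*In particular, when $r=1$ the posterior of $\kappa$ is strongly consistent at every $P_0$.*

Proof: See the Appendix.

Some restriction on $F$ is needed, even when $\gamma$ is fixed.

**Theorem 4.3** *Let $D_m$ be the geometric distribution with mean $m>0$, let $\gamma=1$, and let $p_i\propto(1+i)^{-6}$, so that $\kappa_0<\infty$. There are a prior $F$ with full support on $(0,\infty)$ and sample sizes $n_k\to\infty$ along which the posterior of $\kappa$ under (6) concentrates at $\infty$ in probability.*

Proof: See the Appendix.

In this example, every component prior $\mathrm{Dir}(D_m)$ satisfies (1) with $\eta=0.4$ for every geometric $D$. Each component is also strongly consistent for $\kappa$, by Theorem 3.2 and Lemmas 3.1 and A.8. The failure is caused by the mixing.

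### 4.3 Example: Assessing the Poisson Family

For the horsekick and epilepsy data, Viele (2007) takes $D_\Theta$ to be the Poisson family. The Poisson mean has an exponential prior with rate $0.2$, and $\gamma^{-1}$ has a half-normal prior with scale $0.25$.

Here $g(\gamma)\propto\gamma^{-2}\exp(-8/\gamma^2)$, so (G) holds with $b=1/2$. In the natural parameter, $w(\theta)\propto\exp(\theta-0.2e^\theta)$ is log-concave, and (E1) is clear. By Theorem 4.2, the posterior of $\kappa$ is strongly consistent at every distribution on the nonnegative integers. The posterior mean of $\kappa$, which is the estimate reported in those analyses, also converges almost surely to $\kappa_0\in[0,\infty]$.

## 5 Discussion

For a single Dirichlet Process there are exactly two obstacles to estimating a finite $KL(P_0,D)$. The prior may make the information infinite, which is excluded by (L). Rare observations may inflate it, which is measured by $W_n$. Raising the reference probabilities to at least $1/n$ removes both.

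Mixing adds a third obstacle, since the data may select base measures with increasingly heavy tails. Theorem 4.3 shows that this occurs, and Theorem 4.2 rules it out for a broad class of exponential families and priors. Our conditions for mixtures are sufficient, and we do not claim that they are necessary. We also leave aside rates of convergence and the continuous and regression versions of the method.

## Appendix - Proofs of Theoretical Results

We prove Theorem 3.4 first, since Theorems 3.2 and 3.3 follow from it.

### Proof of Theorem 3.4

The second assertion of the next lemma is the criterion of Feigin and Tweedie (1989). We include its short proof.

**Lemma A.1** *Let $P'\sim\mathrm{Dir}(\gamma Q)$ with $\gamma>0$. Then $EH(P')\le\psi(\gamma+1)-\psi(1)$, where $\psi$ is the digamma function. Also, $P'\ell<\infty$ almost surely if (L) holds, and $P'\ell=\infty$ almost surely otherwise.*

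Proof: The beta marginals give $E(-p_i'\ln p_i')=q_i\{\psi(\gamma+1)-\psi(\gamma q_i+1)\}$. Since $\psi$ is increasing, summing over $i$ proves the first claim.

Write $p_i'=\Gamma_i/\sum_k\Gamma_k$ with independent $\Gamma_i\sim\mathrm{Gamma}(\gamma q_i,1)$. For $x>0$,

$$E\exp\Big(-x\sum\Gamma_i\ell_i\Big)=\exp\Big(-\gamma\sum q_i\ln(1+x\ell_i)\Big).$$

If (L) fails, this is zero at $x=1$. If (L) holds, it tends to one as $x\downarrow0$ by dominated convergence. $\square$

**Lemma A.2** *For every $P_0$, almost surely $KL_n(\hat P_n,P_0)\to0$ and $E_n|KL_n(B,P_0)|\to0$.*

Proof: Let $R$ be supported on the observed values. For any distribution $D$ and any set $I$, the inequality $x\ln(x/y)\ge x-y$, applied at the observed values in $I$, gives

$$\sum_{i\in I}r_i\ln\frac{r_i}{\max(d_i,1/n)}\ge R(I)-1-\frac{J_n}n.\tag{8}$$

In particular $KL_n(R,P_0)\ge-J_n/n$.

Put

$$Y_n=KL_n(\hat P_n,P_0)=\frac1n\sum_i n_i\ln\frac{n_i}{\max(np_i,1)}.$$

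With $N_i\sim\mathrm{Bin}(n-1,p_i)$, size biasing and Jensen's inequality give

$$EY_n=\sum_ip_iE\ln\frac{1+N_i}{\max(np_i,1)}\le\sum_ip_i\ln\frac{1+np_i}{\max(np_i,1)}.$$

Each logarithm on the right lies in $[0,\ln2]$ and tends to zero, so $\limsup EY_n\le0$.

As in Antos and Kontoyiannis (2001), we now use bounded differences. The increments of $m\mapsto m\ln\{m/\max(np_i,1)\}$ on $\{0,\ldots,n\}$ lie in $[-\ln n,1+\ln n]$. Changing one observation therefore changes $Y_n$ by at most $(1+2\ln n)/n$. The inequality of McDiarmid (1989) gives

$$\Pr(Y_n-EY_n>\epsilon)\le\exp\{-2n\epsilon^2/(1+2\ln n)^2\},$$

which is summable. Together with $Y_n\ge-J_n/n$, this shows that $Y_n\to0$ almost surely.

The coordinates $B_i$ have posterior mean $\hat p_i$ and variance at most $\hat p_i/n$. Using $\ln x\le x-1$,

$$E_nKL_n(B,P_0)=Y_n+E_nKL(B,\hat P_n)\le Y_n+\sum_{i:n_i>0}\frac{\mathrm{Var}_n(B_i)}{\hat p_i}\le Y_n+\frac{J_n}n.$$

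Since $KL_n(B,P_0)\ge-J_n/n$, we obtain $E_n|KL_n(B,P_0)|\le Y_n+3J_n/n\to0$. $\square$

To prove the theorem, let $R$ be either $\hat P_n$ or $B$. For almost every data sequence, $R$ is supported on $\{i:p_i>0\}$ and $r_i=p_i+o_p(1)$ for each $i$.

Suppose $K_0<\infty$. For $p_i>0$ put

$$u_i=\ln\frac{p_i}{d_i},\qquad u_{n,i}=\ln\frac{\max(p_i,1/n)}{\max(d_i,1/n)}.$$

Then $P_0|u|<\infty$ and $|u_{n,i}|\le|u_i|$. For each $i$, we have $u_{n,i}=u_i$ for large $n$. Also

$$KL_n(R,D)=KL_n(R,P_0)+\sum_i r_iu_{n,i}.$$

The first term is $o_p(1)$ by Lemma A.2. In the sum, the terms with $i\le k$ converge to $\sum_{i\le k}p_iu_i$. The absolute value of the remainder has posterior mean at most $\sum_{i>k}\hat p_i|u_i|$, which tends to $\sum_{i>k}p_i|u_i|$ almost surely. Letting $k\to\infty$ gives $KL_n(R,D)=K_0+o_p(1)$.

Suppose $K_0=\infty$. The terms of $KL_n(R,D)$ with $i\le k$ converge to $\sum_{i\le k}p_i\ln(p_i/d_i)$, which tends to $\infty$ with $k$. By (8), the other terms sum to at least $-2$. So $KL_n(R,D)\to\infty$ in posterior probability.

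It remains to pass from $B$ to $P$. By (2) and (4),

$$|KL_n(P,D)-(1-V)KL_n(B,D)|\le V\{\ln n+H(P')\}+h(V).$$

The right side is $o_p(1)$ by Lemma A.1, since $EV=\gamma/(\gamma+n)$. $\square$

### Proof of Theorems 3.2 and 3.3

**Lemma A.3** *Let $K_0<\infty$. Then $W_n\to0$ in probability if and only if $\tau_n\to0$, and $W_n\to\infty$ in probability if $\tau_n\to\infty$. Almost surely, $W_n\to0$ if $H(P_0)<\infty$, and $\limsup W_n=\infty$ otherwise.*

Proof: Let $Z_j=\ln(1/p_{X_j})$, $U_{nj}=(Z_j-\ln n)^+/n$ and $W_n^0=\sum_{j\le n}U_{nj}$. Then $W_n-W_n^0=\sum_i\hat p_i(u_i-u_{n,i})$, which tends to zero almost surely by the truncation argument above. It suffices to treat $W_n^0$.

We have $Ee^{-W_n^0}=(1-\beta_n)^n$ with $\beta_n=E(1-e^{-U_{n1}})$. Since $\tau_n=nE\min(U_{n1},1)$,

$$(1-e^{-1})\tau_n\le n\beta_n\le\tau_n.$$

This proves both statements about convergence in probability.

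If $EZ_1=H(P_0)<\infty$, the strong law gives $\limsup W_n^0\le E(Z_1-c)^+$ for every $c$, so $W_n^0\to0$. If $EZ_1=\infty$, the second Borel-Cantelli lemma gives $\limsup Z_n/n=\infty$, and $W_n^0\ge(Z_n-\ln n)/n$. $\square$

Theorem 3.3 follows from (5), Theorem 3.4 and Lemma A.3.

For Theorem 3.2, the case $K_0=\infty$ follows from Theorem 3.4, because $KL\ge KL_n$. Let $K_0<\infty$. If (L) fails, then $V>0$ and $P'\ell=\infty$ while $H(P)<\infty$, so $KL(P,D)=\infty$ with posterior probability one.

If (L) holds, then $VP'\ell=o_p(1)$. By (4), (5) and Theorem 3.4, for almost every data sequence,

$$KL(P,D)=K_0+\{1+o_p(1)\}W_n^*+o_p(1),\qquad W_n^*=\frac1n\sum_{j\le n}\xi_j(\ell_{X_j}-\ln n)^+.$$

Since $E_ne^{-W_n^*}=\prod_j\{1+(\ell_{X_j}-\ln n)^+/n\}^{-1}$, we have

$$e^{-W_n}\le E_ne^{-W_n^*}\le\frac1{1+W_n}.$$

Thus, for almost every data sequence and along any subsequence, the posterior concentrates at $K_0$ if and only if $W_n\to0$, and at $\infty$ if and only if $W_n\to\infty$. The almost sure statements now follow from Lemma A.3. So do the statements in probability, because a sequence converges in probability exactly when every subsequence has a further subsequence converging almost surely to the same limit. $\square$

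### Proof of Theorem 4.1

Write $a^{(m)}=a(a+1)\cdots(a+m-1)$. The marginal likelihood of $(\theta,\gamma)$ is

$$L(\theta,\gamma)=\frac{\prod_i(\gamma d_{\theta,i})^{(n_i)}}{\gamma^{(n)}}.$$

Let $\sigma(a,m)=\sum_{j=0}^{m-1}a/(a+j)$. Comparison with an integral gives

$$a\ln(1+m/a)\le\sigma(a,m)\le1\{m>0\}+a\ln(1+m/a).\tag{9}$$

Also $\sigma(a,m)\ge ma/(a+m)$. Put $v(\gamma)=\gamma g(\gamma)$, which is nonincreasing on $(\gamma_1,\infty)$ by (G). Throughout, fix a data sequence in the support of $P_0$ for which $\hat P_n\to P_0$ and $\hat P_n\ell\to P_0\ell$. Almost every sequence has these properties.

**Lemma A.4** *Under (G), for all $\epsilon,\epsilon'>0$,*

$$\pi_n(\gamma>\epsilon'n,\ \|D_\theta-P_0\|>\epsilon)\to0.$$

*Consequently $\|P-P_0\|=o_p(1)$.*

Proof: Let $R_\gamma=(\gamma D_\theta+n\hat P_n)/(\gamma+n)$. By (9),

$$\gamma\frac{\partial\ln L}{\partial\gamma}=\sum_i\sigma(\gamma d_{\theta,i},n_i)-\sigma(\gamma,n)\le J_n-\gamma KL(D_\theta,R_\gamma).\tag{10}$$

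The left side is also at most $n-n\gamma/(\gamma+n)\le n^2/\gamma$.

Fix $\epsilon\in(0,1)$ and a $\theta$ with $\|D_\theta-\hat P_n\|\ge\epsilon$. For $\gamma\le n$, Pinsker's inequality gives $KL(D_\theta,R_\gamma)\ge\epsilon^2/2$. Let $\gamma'\in[\epsilon n/4,\epsilon n/2]$ and $\gamma\ge\epsilon n$, and integrate $\partial\ln L/\partial\gamma$ from $\gamma'$ to $\gamma$. Use (10) below $8n/\epsilon^3$, keeping its negative term only on $[\epsilon n/2,\epsilon n]$, and use the second bound above $8n/\epsilon^3$. This yields

$$\ln\frac{L(\theta,\gamma)}{L(\theta,\gamma')}\le J_n\ln\frac{32}{\epsilon^4}-\frac{\epsilon^3n}4+\frac{\epsilon^3n}8.$$

For $x>4\gamma_1$, (G) gives $G(x,\infty)\le v(x)/b$ and $G[x/4,x/2]\ge v(x)\ln2$. Hence, for $n>4\gamma_1/\epsilon$,

$$\pi_n(\gamma>\epsilon n\mid\theta)\le\frac1{b\ln2}\exp\Big(J_n\ln\frac{32}{\epsilon^4}-\frac{\epsilon^3n}8\Big).$$

The bound is uniform over the $\theta$ considered and tends to zero. Since $\epsilon$ is arbitrary and $\hat P_n\to P_0$, the first claim follows.

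It implies that $\|R_\gamma-\hat P_n\|=\frac{\gamma}{\gamma+n}\|D_\theta-\hat P_n\|=o_p(1)$. Given $(\theta,\gamma)$, the posterior mean of $P$ is $R_\gamma$, and each coordinate has variance at most $1/n$. This proves the second claim. $\square$

By lower semicontinuity, Lemma A.4 proves the theorem when $K_0=\infty$. From now on $P_0\ell=K_0+H(P_0)<\infty$.

We use a standard augmentation, given by the tables of the Chinese restaurant representation (Antoniak 1974; Teh, Jordan, Beal and Blei 2006). Let $m_j=\#\{k<j:X_k=X_j\}$. Then

$$L(\theta,\gamma)=\frac{\prod_j(\gamma d_{\theta,X_j}+m_j)}{\gamma^{(n)}}=\sum_{S\subset\{1,\ldots,n\}}\frac{\gamma^{|S|}}{\gamma^{(n)}}\prod_{j\in S}d_{\theta,X_j}\prod_{j\notin S}m_j.$$

Extend the posterior to $(\theta,\gamma,S)$ by using the summand as the likelihood. Put $t=|S|$, which is at least one because $m_1=0$. Write $M_S$ and $\hat P_S$ for $M_y$ and $\hat P_y$ at $y=(X_j)_{j\in S}$. The product form shows two things.

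* Given $(\theta,\gamma)$, the events $\{j\in S\}$ are independent, with probabilities $\gamma d_{\theta,X_j}/(\gamma d_{\theta,X_j}+m_j)$.
* Given $S$, the parameters $\theta$ and $\gamma$ are independent. The law of $\theta$ is $F(\cdot\mid(X_j)_{j\in S})$, and that of $\gamma$ is proportional to $\{\gamma^t/\gamma^{(n)}\}G(d\gamma)$.

Therefore $a_t=E_n\{\gamma/(\gamma+n)\mid S\}$ depends only on $n$ and $t$, and

$$E_n(P\ell)=E_n\{a_tM_S\ell+(1-a_t)\hat P_n\ell\}.\tag{11}$$

**Lemma A.5** *Under (G), there is a constant $C_G$ with $a_t\le C_Gt/n$ for all $1\le t\le n$.*

Proof: Let $f(\gamma)=\gamma^t/\gamma^{(n)}$ and $\gamma_2=3\gamma_1$. Then $f\le1$, $|\gamma f'|\le nf$, and

$$\frac{\gamma f'(\gamma)}{f(\gamma)}=t-\sigma(\gamma,n)\le t-\frac{n\gamma}{\gamma+n}.$$

It follows that

$$\int_{\gamma_2}^\infty\Big(\frac{n\gamma}{\gamma+n}-t\Big)f\,dG\le-\int_{\gamma_2}^\infty f'v\,d\gamma\le f(\gamma_2)v(\gamma_2).$$

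For the last step, write $v(\gamma)=\int_0^{v(\gamma_2)}1\{v(\gamma)>x\}\,dx$ and apply Fubini's theorem. Each level set in $[\gamma_2,\infty)$ is an interval starting at $\gamma_2$, over which $-f'$ has integral at most $f(\gamma_2)$.

On $[\gamma_2e^{-1/t},\gamma_2]$ we have $f\ge f(\gamma_2)/e$ and $v\ge v(\gamma_2)$. Thus $\int f\,dG\ge f(\gamma_2)v(\gamma_2)/(et)$. Finally, $n\gamma/(\gamma+n)\le\gamma_2$ for $\gamma\le\gamma_2$. Combining these bounds gives $na_t\le\gamma_2+t+et$. $\square$

**Lemma A.6** *Under (G), for each $\delta>0$,*

$$1\{t>\delta n\}\big(\|M_S-P_0\|+\|\hat P_S-P_0\|+|\hat P_S\ell-P_0\ell|\big)=o_p(1).$$

Proof: Let $\phi(x)=x\ln(1+1/x)$. This function is increasing and concave, with $\phi(0+)=0$ and $\phi\le1$. Hence $|\phi(\rho x)-\phi(x)|\le|\rho-1|$ for all $\rho,x>0$.

Let $t_i=\#\{j\in S:X_j=i\}$. Given $(\theta,\gamma)$, it has mean $\sigma(\gamma d_{\theta,i},n_i)$, and both $t_i$ and $t$ have variance at most $n$. By (9) and Jensen's inequality,

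$$E_n(t\mid\theta,\gamma)\le J_n+n\phi(\gamma/n).$$

Choose $\epsilon'$ with $\phi(\epsilon')<\delta/2$. Chebyshev's inequality gives $\pi_n(t>\delta n,\ \gamma\le\epsilon'n)\to0$. By Lemma A.4,

$$E_n\big(1\{t>\delta n\}\|D_\theta-P_0\|\big)\to0.\tag{12}$$

Since $M_S=E_n(D_\theta\mid S)$, the claim for $M_S$ follows.

For fixed $i$ with $p_i>0$, (9) and Chebyshev's inequality give

$$\frac{t_i}n=\hat p_i\,\phi\Big(\frac{d_{\theta,i}}{\hat p_i}\cdot\frac\gamma n\Big)+o_p(1).$$

By (12), on the event $\{t>\delta n\}$ this equals $p_i\phi(\gamma/n)+o_p(1)$. If $p_i=0$, then $t_i=0$. For $f=1$ or $f=\ell$, the tails satisfy

$$\frac1n\sum_{i>k}t_if_i\le\sum_{i>k}\hat p_if_i\to\sum_{i>k}p_if_i,$$

and the limit is small for large $k$. Thus, on the same event,

$$\frac tn=\phi(\gamma/n)+o_p(1),\qquad\frac1n\sum_it_i\ell_i=\phi(\gamma/n)P_0\ell+o_p(1).$$

Dividing by $t/n>\delta$ shows that $t_i/t=p_i+o_p(1)$ for each $i$, and that $\hat P_S\ell=P_0\ell+o_p(1)$, on this event. $\square$

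We can now bound (11). Let $\Delta=a_t(M_S\ell-P_0\ell)^+$. By Lemma A.5 and (F1),

$$\Delta\le\frac{CC_G}n\sum_{j\in S}(1+\ell_{X_j})\le CC_G(1+\hat P_n\ell),\tag{13}$$

so $\Delta$ is bounded uniformly in $n$. Lemma A.6 and (F2) give $\Delta1\{t>\delta n\}=o_p(1)$, and so the posterior mean of this variable tends to zero. On $\{t\le\delta n\}$, the first inequality in (13) gives, for any $c>0$,

$$\Delta\le CC_G\big\{\delta(1+c)+\hat P_n(\ell-c)^+\big\}.$$

Let $n\to\infty$, then $\delta\to0$, then $c\to\infty$. We obtain $E_n\Delta\to0$, and (11) gives $\limsup E_n(P\ell)\le P_0\ell$.

By Lemma A.4 and lower semicontinuity, $\liminf E_nH(P)\ge H(P_0)$ and $E_n\{K_0-KL(P,D)\}^+\to0$. The first of these gives

$$\limsup E_nKL(P,D)\le P_0\ell-H(P_0)=K_0.$$

Together with the second, this yields $E_n|KL(P,D)-K_0|\to0$. $\square$

### Proof of Theorem 4.2

The next proof integrates the derivative of the posterior density, a device used for posterior means by Diaconis and Ylvisaker (1979). We apply it along rays from $\theta_0$.

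**Lemma A.7** *Take the family (7), assume (E1) and (E2), and let $D=D_{\theta_0}$. Then (F1) holds, and (F2) holds whenever $P_0\ell<\infty$.*

Proof: Let $\rho$ be the density of $F(\cdot\mid y)$, and let $C_0\ge0$ be the supremum in (E2). For all $\theta\in\Theta$,

$$(\theta-\theta_0)'\{\hat P_yT-\nabla A(\theta)\}=KL(\hat P_y,D)-KL(\hat P_y,D_\theta)-KL(D_\theta,D).$$

Along a ray $\theta=\theta_0+x\omega$, with $|\omega|=1$, we therefore have

$$\frac d{dx}\{x^r\rho(\theta)\}\le x^{r-1}\rho(\theta)\big\{r+C_0+tKL(\hat P_y,D)-tKL(D_\theta,D)\big\}.$$

Since $\Theta$ is convex and open, the ray meets it in an interval $0\le x<x_\omega$. The integral of the left side over $[0,x']$ is nonnegative for every $x'<x_\omega$. Move the last term to the left, let $x'\uparrow x_\omega$ by monotone convergence, and integrate over $\omega$. With convexity of $KL$, this gives

$$KL(M_y,D)\le\int KL(D_\theta,D)\rho(\theta)\,d\theta\le KL(\hat P_y,D)+\frac{r+C_0}t.$$

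Take $s$ from (E1). By (3),

$$(1-s)M_y\ell\le\hat P_y\ell-H(\hat P_y)-KL(M_y,D^{(s)})+\ln c_s+\frac{r+C_0}t.$$

Dropping the two subtracted terms proves (F1). Along a sequence as in (F2), lower semicontinuity bounds the upper limit of the right side by $K_0-KL(P_0,D^{(s)})+\ln c_s$. By (3), this is $(1-s)P_0\ell$. $\square$

The next lemma uses standard convexity arguments for exponential families. See Csiszár and Matúš (2005) for the general theory of their closures.

**Lemma A.8** *For the family (7), $\kappa$ is lower semicontinuous at $P_0$ if $P_0|T|<\infty$, or if $\{T_i:p_i>0\}$ is contained in no affine hyperplane. The first condition holds whenever $\kappa_0<\infty$. When $r=1$, one of the two always holds.*

Proof: Let $P_m\to P_0$.

First suppose $P_0|T|<\infty$. Fix $\theta_0$ and define the nonnegative convex function

$$\Lambda(z)=\sup_\theta\{(\theta-\theta_0)'z-A(\theta)+A(\theta_0)\}.$$

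Since $\Lambda(T_i)\le\ln(1/d_{\theta_0,i})$, it is finite on the convex hull $\mathcal C$ of $\{T_i:p_i>0\}$. The mean $P_0T$ lies in the relative interior of $\mathcal C$. Otherwise some affine function would be nonnegative on $\mathcal C$, positive at some $T_i$ with $p_i>0$, and zero at $P_0T$, which is impossible. Thus the restriction of $\Lambda$ to $\mathcal C$ is continuous at $P_0T$.

Let $\alpha_k=P_0\{0,\ldots,k\}$, and for large $k$ let $R_k$ be $P_0$ conditioned on this set. Then $R_kT\in\mathcal C$ and $R_kT\to P_0T$. For $R=R_k$ or $R=P_0$,

$$\kappa(R)=KL(R,D_{\theta_0})-\Lambda(RT),$$

so $\liminf_k\kappa(R_k)\ge\kappa_0$. For $\alpha<\alpha_k$ and large $m$, we have $P_m\ge\alpha R_k$ coordinatewise, and (2) gives $\kappa(P_m)\ge\alpha\kappa(R_k)-h(\alpha)$. Letting $m\to\infty$, $\alpha\uparrow\alpha_k$ and $k\to\infty$ in turn gives $\liminf\kappa(P_m)\ge\kappa_0$.

Next suppose the second condition holds, and that $KL(P_m,D_{\theta_m})\le c<\infty$ along a subsequence. Applying (2) with $R=\delta_i$ shows that $\ln d_{\theta_m,i}$ is bounded for each $i$ with $p_i>0$. Taking $r+1$ such points with affinely independent $T_i$ shows that $(\theta_m,A(\theta_m))$ is bounded. A further subsequence of $\theta_m$ converges to some $\theta_\infty$, and $A(\theta_\infty)<\infty$ by Fatou's lemma. Since $A$ is continuous on the open set $\Theta$, we have $D_{\theta_m}\to D_{\theta_\infty}$. Joint lower semicontinuity gives $\kappa_0\le KL(P_0,D_{\theta_\infty})\le c$, as required.

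Finally, openness of $\Theta$ gives $D_\theta e^{x|T|}<\infty$ for small $x>0$. The variational inequality $xP_0|T|\le KL(P_0,D_\theta)+\ln D_\theta e^{x|T|}$ shows that $\kappa_0<\infty$ implies $P_0|T|<\infty$. When $r=1$, failure of the second condition means that $T$ is constant under $P_0$, and hence integrable. $\square$

We now apply Lemma 3.1. Condition (a) is Lemma A.4, and condition (c) is Lemma A.8. If $KL(P_0,D_\theta)<\infty$, then (E1) and (3) give $P_0\ell<\infty$ for $D=D_\theta$. Lemma A.7 and Theorem 4.1 then give (b), with convergence in posterior mean. $\square$

### Proof of Theorem 4.3

Here $d_{m,i}=(1+m)^{-1}(1+1/m)^{-i}$. Let $\Sigma_n$ be the sum of the distinct observed values, so that $J_n(J_n-1)/2\le\Sigma_n\le\sum_{j\le n}X_j$. Up to a factor not depending on $m$, the marginal likelihood $L_n(m)$ is

$$(1+m)^{-J_n}(1+1/m)^{-\Sigma_n}\prod_{i:n_i>0}\prod_{j=1}^{n_i-1}\Big(1+\frac{d_{m,i}}j\Big).$$

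The double product lies in $[1,en]$. For fixed $M$, therefore,

$$\sup_{m\le M}\frac{L_n(m)}{L_n(n^2)}\le en(1+n^2)^{J_n}\exp\Big\{\frac{\Sigma_n}{n^2}-\frac{J_n(J_n-1)}2\ln\Big(1+\frac1M\Big)\Big\}.\tag{14}$$

The probability that some $i\le n^{1/7}$ is unobserved is at most $(1+n^{1/7})\exp(-cn^{1/7})$ for a constant $c>0$. So $J_n\ge n^{1/7}$ with probability tending to one. Also $\Sigma_n/n^2\to0$, since $P_0$ has finite mean. Hence (14) tends to zero in probability.

Set $\mu_0=0$, $n_1=\mu_1=1$ and $\epsilon_1=1/2$. For $k\ge2$, choose $n_k>n_{k-1}$ so that, with $\mu_k=n_k^2$,

$$\Pr\Big(\sup_{m\le\mu_{k-1}}L_{n_k}(m)\le\frac{2^{-k}}kL_{n_k}(\mu_k)\Big)\ge1-\frac1k.$$

Since $L_{n_k}(\mu_k)>0$, we may then choose $\epsilon_k\in(0,2^{-k}]$ so that $\epsilon_k\le2^{-k}L_{n_k}(\mu_k)/k$ with probability at least $1-1/k$. Let $F$ be proportional to

$$\sum_{k\ge1}\big\{2^{-k}\delta_{\mu_k}+\epsilon_k\,\mathrm{Uni}(\mu_{k-1},\mu_k)\big\}.$$

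This measure has full support and total mass at most $2$. Because $L_n\le1$, we obtain $\pi_{n_k}(m<n_k^2)\le3/k$ with probability at least $1-2/k$.

For large $n$ and $m\ge n^2$, we have $D_m\{i\ge n^{3/2}\}\ge1/2$. Given such an $m$ and the data, $P\{i\ge n^{3/2}\}$ is stochastically at least as large as a $\mathrm{Beta}(1/2,n+1/2)$ variable. Multiplied by $n$, the latter converges in law to a $\mathrm{Gamma}(1/2,1)$ variable. Thus the mean $\mu(P)\ge n^{3/2}P\{i\ge n^{3/2}\}$ tends to infinity along $n_k$, in probability under the joint law of the data and the posterior draw.

Under the same law, $H(P)$ is bounded in probability. Indeed, (2), (4), Lemma A.1 and concavity of entropy give $EH(P)\le\ln2+1+H(P_0)$. Finally,

$$\kappa(P)=\inf_{m>0}\big\{\ln(1+m)+\mu(P)\ln(1+1/m)\big\}-H(P)\ge\ln\{1+\mu(P)\}-H(P).$$

Hence $\pi_{n_k}(\kappa>c)\to1$ in probability for every $c$. $\square$
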